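\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{fullpage}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\D}{\,{\rm d}}
\newcommand{\TV}{{\rm TV}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cost}{cost}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{asp}{Assumption}

\begin{document}

\title[The representer theorem for deep integral RKBS]
{An elementary proof of the representer theorem\\
for deep reproducing kernel Banach spaces}
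\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep neural networks of infinite width can be modeled by composing
reproducing kernel Banach spaces parameterized by vector measures.
Bartolucci, De Vito, Rosasco and Vigogna proved that regularized empirical
risk minimization in this model is solved by a network with finitely many
neurons in each layer. Their argument rests on weak$^*$ compactness of
vector measures and on the theory of extreme points. In this paper we prove
the same theorem, in full generality, without either tool. We replace
integrals by Riemann sums, remove superfluous neurons by linear dependence,
and take a limit of the finitely many parameters that remain. The argument
also gives a bound on the widths that is independent of the depth.
\end{abstract}

\maketitle

\section{Introduction}

A layer of a neural network is a finite sum of nonlinear units. Replacing
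the sum by an integral removes the width from the description of the model,
and turns training into a variational problem over a space of functions.
Representer theorems lead back to the original model, by showing that this
problem is solved by a finite network whose size is controlled by the
number of samples.

For shallow networks, results of this kind hold in Banach spaces normed by
the total variation of a measure \cite{bach,pn21}, which can be viewed as
reproducing kernel Banach spaces (RKBS) \cite{bdrv23}. Compositions of such
spaces with finite-dimensional intermediate outputs are treated in
\cite{pn22,shenouda,pn26}. Bartolucci, De Vito, Rosasco and Vigogna
\cite{bdrv} allowed the hidden layers to be infinite-dimensional reproducing
kernel Hilbert spaces (RKHS). Their main result, \cite[Theorem 5.3]{bdrv},
states that for $N$ samples there is an optimal network whose widths satisfy
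$d_\ell\le Nd_{\ell+1}$. Its proof, the only one we are aware of, first
constructs optimal measures and then makes them atomic by a theorem of
Bredies and Carioni \cite{bc}. That theorem is also the basis of later work
on vector-valued RKBS \cite{dummer}. Other spaces for deep networks, with
their own representer theorems, are studied in \cite{heeringa,op,nakhleh}.

In this paper we give a short, self-contained proof of
\cite[Theorem 5.3]{bdrv}. The simplification comes from bounding the widths
\emph{before} proving that a minimizer exists. The width bound then concerns
finite sums and is a matter of linear algebra, while existence concerns a
fixed number of neurons and requires no convergence of measures.

The individual ingredients have well-known precedents. We remove neurons by
the elimination step in the usual proof of Carath\'eodory's theorem. That
theorem was used for $\ell^1$ regularization over measures in \cite{rosset},
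and to bound the widths of deep homogeneous networks in \cite{jacot}; see
also \cite{shenouda}. Closest in strategy is the work of Ongie and Parhi
\cite{op}, who combine a width bound with existence at fixed width for ReLU
networks with weight decay. There, the function space is defined through
limits of finite networks, and the parameters at fixed width range over a
Euclidean space. Here, the space is defined by measures, the weights are
infinite-dimensional, and neurons may escape to infinity at no cost.
Finally, projecting onto kernel sections is the classical RKHS argument
\cite{shs}, and we take its application to hidden layers from \cite{bdrv}.

Section~\ref{sec:prelim} compares the tools needed by the two proofs.
Section~\ref{sec:spaces} recalls the spaces involved, and
Section~\ref{sec:representer} contains the theorem, its proof and two
consequences. Recurring symbols are listed in Table~\ref{tab:notation}.

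\begin{table}[h]
\caption{Notation}\label{tab:notation}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\textsf{symbol} & \textsf{meaning}\\
\hline
$\cc_b(\Theta,\yy)$ & bounded continuous maps from $\Theta$ to $\yy$\\
$\cc_0(\Theta,\yy)$ & those that vanish at infinity
  ($\yy$ is omitted if $\yy=\R$)\\
$\mm(\Theta,\yy)$ & $\yy$-valued Borel measures of bounded variation\\
$w\delta_\theta$ & the measure with a single atom $w\in\yy$ at $\theta$\\
$\|\cdot\|_\infty$, $\|\cdot\|_\TV$ & supremum norm, total variation norm\\
\hline
\end{tabular}
\end{table}

\section{Preliminary Discussion}\label{sec:prelim}

The theorem makes two assertions: a minimizer exists, and it can be chosen
of bounded width. The work required depends on which is addressed first.

\subsection*{Minimizing first}
In \cite{bdrv}, a vector-valued Riesz theorem identifies the measures with a
dual space, and the Banach--Alaoglu theorem gives compactness. The network
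must then be shown to be jointly weak$^*$ continuous in its measures. Since
integrand and measure vary together, this takes three lemmas and Prokhorov's
theorem. A fourth lemma reduces the problem to one interpolation problem per
layer. These are solved backwards from the output, using the theorem of
\cite{bc} and Werner's description \cite{werner} of the extreme points of
the unit ball of vector measures.

\subsection*{Bounding the widths first}
None of these results is used below. Besides linear algebra and the
definition of the integral, we need two textbook facts.
\begin{enumerate}
\item[(F1)] A bounded sequence in a Hilbert space has a weakly convergent
subsequence, and $\|w\|\le\liminf_n\|w_n\|$ whenever $w_n\to w$ weakly.
\item[(F2)] The one-point compactification $\Theta\cup\{\infty\}$ of a
locally compact, second countable Hausdorff space is compact and metrizable.
\end{enumerate}
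If $\Theta$ is already compact, $\infty$ is added as an isolated point. In
either case, a map in $\cc_0(\Theta,\yy)$ remains continuous when it is
given the value $0$ at $\infty$.

\section{Vector Measures and Deep Integral RKBS}\label{sec:spaces}

We recall the setting of \cite{bdrv}. Vector spaces are real, and a
\emph{parameter space} is a nonempty, locally compact, second countable
Hausdorff space.

\subsection*{Vector measures}
Let $\Theta$ be a parameter space and $\yy$ a Banach space. The elements of
$\mm(\Theta,\yy)$ are the countably additive maps $\mu$ from the Borel sets
of $\Theta$ to $\yy$ for which
$\|\mu\|_\TV=\sup\sum_k\|\mu(A_k)\|$ is finite, the supremum running over
finite Borel partitions of $\Theta$. The integral of a simple function
$\sum_kt_k\chi_{A_k}$ is $\sum_kt_k\mu(A_k)$. It extends by uniform
approximation to bounded Borel functions $\varphi:\Theta\to\R$, and satisfies
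\begin{equation}\label{eq:bound}
\Bigl\|\int_\Theta\varphi\D\mu\Bigr\|\le\|\varphi\|_\infty\|\mu\|_\TV .
\end{equation}

\subsection*{Deep integral RKBS}
Each layer of the model integrates a basis function against a vector
measure.

\begin{dfn}[Deep integral RKBS]\label{dfn:deep}
Fix $L\ge1$, a set $\xx_0$ and Banach spaces $\xx_1,\dots,\xx_{L+1}$. For
$\ell=0,\dots,L$, fix a parameter space $\Theta_\ell$ and a function
$\rho_\ell:\xx_\ell\times\Theta_\ell\to\R$ with
$\rho_\ell(x,\cdot)\in\cc_0(\Theta_\ell)$ for every $x\in\xx_\ell$. A measure
$\mu_\ell\in\mm(\Theta_\ell,\xx_{\ell+1})$ defines the layer
\[
f_{\mu_\ell}:\xx_\ell\to\xx_{\ell+1},\qquad
f_{\mu_\ell}(x)=\int_{\Theta_\ell}\rho_\ell(x,\theta)\D\mu_\ell(\theta).
\]
The \emph{deep integral RKBS} $\hh^{\rm deep}$ is the set of all compositions
$f_{\mu_L}\circ\dots\circ f_{\mu_0}$, with the complexity measure
\begin{equation}\label{eq:Phi}
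\Phi(f)=\inf\Bigl\{\sum_{\ell=0}^L\|\mu_\ell\|_\TV:
f=f_{\mu_L}\circ\dots\circ f_{\mu_0}\Bigr\}.
\end{equation}
\end{dfn}

In \cite{bdrv} this infimum is taken in two stages, over the measures
representing each layer and then over the factorizations of $f$ into layers.
The value is the same.

\subsection*{Finite networks}
It is convenient to describe finitely supported measures by lists, in which
repetitions and zero weights are allowed.

\begin{dfn}[Finite network]\label{dfn:finite}
A \emph{finite network} $\nn$ of widths $d_0,\dots,d_L\ge1$ is a family of
\emph{neurons}
\[
(\theta^{(\ell)}_k,w^{(\ell+1)}_k)\in\Theta_\ell\times\xx_{\ell+1},
\qquad \ell=0,\dots,L,\quad k=1,\dots,d_\ell,
\]
each consisting of a \emph{node} and a \emph{weight}. It computes
$f_\nn(x)=x^{(L+1)}$ through the \emph{states}
\begin{equation}\label{eq:recursion}
x^{(0)}=x,\qquad
x^{(\ell+1)}=\sum_{k=1}^{d_\ell}w^{(\ell+1)}_k
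\rho_\ell(x^{(\ell)},\theta^{(\ell)}_k),\qquad \ell=0,\dots,L.
\end{equation}
We write $\cost(\nn)=\sum_{\ell=0}^L\sum_{k=1}^{d_\ell}\|w^{(\ell+1)}_k\|$.
\end{dfn}

The choice $\mu_\ell=\sum_kw^{(\ell+1)}_k\delta_{\theta^{(\ell)}_k}$ shows
that $f_\nn\in\hh^{\rm deep}$ and $\Phi(f_\nn)\le\cost(\nn)$.

\section{The Representer Theorem for Deep Networks}\label{sec:representer}

Let the output space be $\xx_{L+1}=\R^p$, and set $d_{L+1}=p$. Samples
$(x_i,y_i)\in\xx_0\times\R^p$, $i=1,\dots,N$, and a loss
$\mathcal{L}:\R^p\times\R^p\to[0,\infty)$ determine the problem
\begin{equation}\label{eq:erm}
\min_{f\in\hh^{\rm deep}}\rr(f)+\Phi(f),\qquad
\rr(f)=\frac1N\sum_{i=1}^N\mathcal{L}(f(x_i),y_i).
\end{equation}
The hypotheses on the hidden layers are those of \cite[Assumption 1]{bdrv}.

\begin{asp}\label{asp}
For $\ell=1,\dots,L$, the space $\xx_\ell$ is a separable RKHS on
$\Theta_\ell$ with continuous kernel $K_\ell$. There are a continuous
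$\widetilde\rho_\ell:\R\times\Theta_\ell\to\R$, a constant $C_\ell>0$, and
maps $g_\ell\in\cc_b(\Theta_\ell,\xx_\ell)$,
$\beta_\ell\in\cc_0(\Theta_\ell)$ such that, with
$h_\ell=C_\ell\beta_\ell g_\ell\in\cc_0(\Theta_\ell,\xx_\ell)$,
\begin{gather}
\rho_\ell(x,\theta)=\widetilde\rho_\ell(x(\theta),\theta),\label{eq:local}\\
|\rho_\ell(x,\theta)-\rho_\ell(x',\theta)|
\le|\langle x-x',h_\ell(\theta)\rangle|\label{eq:lip}
\end{gather}
for all $x,x'\in\xx_\ell$ and $\theta\in\Theta_\ell$.
\end{asp}

\begin{rmk}\label{rmk:projection}
The nodes of a finite network determine the subspaces
\[
\widetilde\xx_\ell=\spn\{K_\ell(\cdot,\theta^{(\ell)}_k):k=1,\dots,d_\ell\}
\quad(1\le\ell\le L),\qquad \widetilde\xx_{L+1}=\R^p,
\]
with $\dim\widetilde\xx_\ell\le d_\ell$. Let $P_\ell$ be the orthogonal
projection of $\xx_\ell$ onto $\widetilde\xx_\ell$. For $1\le\ell\le L$, the
reproducing property shows that $x$ and $P_\ell x$ agree at every node
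$\theta^{(\ell)}_k$, so by \eqref{eq:local} layer $\ell$ maps them to the same
vector. Since $P_{L+1}$ is the identity, for every $\ell=1,\dots,L+1$ the
output of the network depends on the state $x^{(\ell)}$ only through
$P_\ell x^{(\ell)}$.
\end{rmk}

The following is \cite[Theorem 5.3]{bdrv}. We also record the width bound for
$\ell=0$, and equality in the estimate of $\Phi$.

\begin{thm}[Representer theorem for deep integral RKBS]\label{thm:main}
Suppose that Assumption~\ref{asp} holds and that $\mathcal{L}$ is continuous
in its first argument. Then there is a finite network $\nn$ such that $f_\nn$
solves \eqref{eq:erm} and
\begin{equation}\label{eq:widths}
d_\ell\le Nd_{\ell+1},\qquad \ell=0,\dots,L.
\end{equation}
For each $\ell$, its weights $w^{(\ell+1)}_k$ lie in the subspace
$\widetilde\xx_{\ell+1}\subset\xx_{\ell+1}$, of dimension at most
$d_{\ell+1}$, and
\[
\Phi(f_\nn)=\sum_{\ell=0}^L\sum_{k=1}^{d_\ell}\|w^{(\ell+1)}_k\|_{\xx_{\ell+1}}.
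\]
\end{thm}

\begin{proof}
Let $m\in[0,\infty)$ be the infimum in \eqref{eq:erm}, and put
$\cS(\nn)=\rr(f_\nn)+\cost(\nn)$. Every finite network satisfies
\begin{equation}\label{eq:sandwich}
m\le\rr(f_\nn)+\Phi(f_\nn)\le\cS(\nn).
\end{equation}

\emph{Riemann sums.} Given $\varepsilon>0$, choose measures with
\begin{equation}\label{eq:near}
\rr(f_{\mu_L}\circ\dots\circ f_{\mu_0})+\sum_{\ell=0}^L\|\mu_\ell\|_\TV
<m+\varepsilon .
\end{equation}
Fix $\ell$, and let $z_1,\dots,z_N\in\xx_\ell$ be the inputs that layer $\ell$
receives from $x_1,\dots,x_N$. The $N$ functions $\rho_\ell(z_i,\cdot)$ are
bounded and Borel. Hence, for any $\eta>0$, we can partition $\Theta_\ell$
into finitely many nonempty Borel sets $A_k$ on which each of them oscillates
by at most $\eta$. Pick $\theta_k\in A_k$ and set
$\nu=\sum_k\mu_\ell(A_k)\delta_{\theta_k}$. By the definition of the total
variation and by \eqref{eq:bound},
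\[
\|\nu\|_\TV=\sum_k\|\mu_\ell(A_k)\|\le\|\mu_\ell\|_\TV,\qquad
\|f_\nu(z_i)-f_{\mu_\ell}(z_i)\|\le\eta\|\mu_\ell\|_\TV .
\]
The later layers are Lipschitz by \eqref{eq:bound} and \eqref{eq:lip}, and the
loss is continuous. So for small $\eta$ the strict inequality \eqref{eq:near}
still holds with $\nu$ in place of $\mu_\ell$. Treating each layer in turn, we
obtain a finite network with $\cS(\nn)<m+\varepsilon$.

\smallskip
\emph{Removing neurons.} Suppose that a finite network has
$d_\ell>Nd_{\ell+1}$ for some $\ell$. Write $(\theta_k,w_k)$ for the neurons
of that layer, and again $z_1,\dots,z_N$ for its inputs. The $d_\ell$ vectors
\[
v_k=\bigl(\rho_\ell(z_i,\theta_k)\,P_{\ell+1}w_k\bigr)_{i=1}^N
\in(\widetilde\xx_{\ell+1})^N
\]
lie in a space of dimension at most $Nd_{\ell+1}$, so $\sum_ka_kv_k=0$ for
some $a\ne0$. One of the two vectors $\pm a$ has both
$\sum_ka_k\|w_k\|\ge0$ and a positive entry. Take that one, scale it so that
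$\max_ka_k=1$, and replace each $w_k$ by $(1-a_k)w_k$.

The sum $\sum_kv_k=(P_{\ell+1}x_i^{(\ell+1)})_{i=1}^N$ is unchanged, hence so
is the risk, by Remark~\ref{rmk:projection}. As $1-a_k\ge0$, the cost
decreases by $\sum_ka_k\|w_k\|\ge0$. Some weight is now zero, and we delete
one such neuron. This can happen only finitely many times, so we reach a
network satisfying \eqref{eq:widths} without increasing $\cS$.

\smallskip
\emph{Passing to the limit.} By the first two steps, there are finite networks
$\nn_n$ satisfying \eqref{eq:widths} with $\cS(\nn_n)\to m$. Their widths are
at most $pN^{L+1}$, and their weights are bounded because $\rr\ge0$. By (F1)
and (F2), along a subsequence the widths are constant and
\[
\theta^{(\ell)}_{k,n}\to\theta^{(\ell)}_k\ \text{ in }\Theta_\ell\cup\{\infty\},
\qquad
w^{(\ell+1)}_{k,n}\to w^{(\ell+1)}_k\ \text{ weakly},
\]
for all $\ell$ and $k$. Extend $\rho_\ell(x,\cdot)$ and $h_\ell$ by zero at
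$\infty$. Fix an input, and let $x^{(\ell)}_n$ and $x^{(\ell)}$ be the states
\eqref{eq:recursion} for $\nn_n$ and for the limit parameters. We show by
induction on $\ell=0,\dots,L$ that
\begin{equation}\label{eq:coefficients}
\rho_\ell(x^{(\ell)}_n,\theta^{(\ell)}_{k,n})\to
\rho_\ell(x^{(\ell)},\theta^{(\ell)}_k),\qquad k=1,\dots,d_\ell .
\end{equation}
Since the sum in \eqref{eq:recursion} is finite, \eqref{eq:coefficients}
implies that $x^{(\ell+1)}_n$ is bounded and tends weakly to $x^{(\ell+1)}$.
For $\ell=0$, \eqref{eq:coefficients} is the continuity of
$\rho_0(x^{(0)},\cdot)$. For $\ell\ge1$, it follows from the continuity of
$\rho_\ell(x^{(\ell)},\cdot)$ and from \eqref{eq:lip}, which gives
\[
|\rho_\ell(x^{(\ell)}_n,\theta^{(\ell)}_{k,n})
-\rho_\ell(x^{(\ell)},\theta^{(\ell)}_{k,n})|
\le|\langle x^{(\ell)}_n-x^{(\ell)},h_\ell(\theta^{(\ell)}_{k,n})\rangle|\to0 .
\]
Indeed, the first factor is bounded and weakly null by induction, and the
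second converges in norm.

In particular the outputs converge in $\R^p$, so the risks converge. A limit
neuron with node $\infty$ contributes nothing to \eqref{eq:recursion}, and we
replace it by one with zero weight and any node in $\Theta_\ell$. The result
is a finite network $\nn$ satisfying \eqref{eq:widths}, and (F1) gives
$\cS(\nn)\le\lim_n\cS(\nn_n)=m$.

\smallskip
\emph{Projecting the weights.} One layer at a time, replace every
$w^{(\ell+1)}_k$ by $P_{\ell+1}w^{(\ell+1)}_k\in\widetilde\xx_{\ell+1}$. This
turns $x^{(\ell+1)}$ into $P_{\ell+1}x^{(\ell+1)}$, so $f_\nn$ is unchanged by
Remark~\ref{rmk:projection}. The nodes stay fixed and the cost does not
increase. Thus $\cS(\nn)\le m$ still holds, and both inequalities in
\eqref{eq:sandwich} are equalities. That is, $f_\nn$ solves \eqref{eq:erm} and
$\Phi(f_\nn)=\cost(\nn)$.
\end{proof}

The bound \eqref{eq:widths} allows the widths to grow exponentially with the
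depth. One more projection prevents this. The resulting estimate is the
counterpart of the bound $\min\{N^2,Np\}$ proved in \cite{shenouda} for
shallow networks with $p$ outputs. Quadratic bounds for other deep models
appear in \cite{jacot,pn26,op}.

\begin{cor}[Widths independent of the depth]
The network in Theorem~\ref{thm:main} can be chosen so that
$d_\ell\le N\min\{N,d_{\ell+1}\}$ for $\ell=0,\dots,L$.
\end{cor}

\begin{proof}
It suffices to show that the second step can also remove a neuron when
$d_\ell>N^2$. Project the weights of that layer orthogonally onto
$V=\spn\{x^{(\ell+1)}_1,\dots,x^{(\ell+1)}_N\}$. This fixes the states of the
$N$ samples and does not increase the cost. The vectors $v_k$ now lie in
$(P_{\ell+1}V)^N$, of dimension at most $N^2$, so they are again linearly
dependent.
\end{proof}

The version for neural networks, \cite[Corollary 5.5]{bdrv}, follows by
evaluating the states at the nodes. In a \emph{neural RKBS}, the elements of
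$\xx_0$ are functions on $\Theta_0$, and
\[
\rho_0(x,\theta)=x(\theta),\qquad
\rho_\ell(x,\theta)=\sigma(x(\theta)+c_\ell(\theta))\beta_\ell(\theta)
\quad(1\le\ell\le L),
\]
for an activation $\sigma:\R\to\R$ and offsets $c_\ell:\Theta_\ell\to\R$.

\begin{cor}[Representer theorem for neural RKBS]
If $\hh^{\rm deep}$ in Theorem~\ref{thm:main} is a neural RKBS, then there are
$W^{(\ell)}\in\R^{d_\ell\times d_{\ell-1}}$ and $b^{(\ell)}\in\R^{d_\ell}$,
$\ell=1,\dots,L+1$, such that the minimizer is $f_\nn(x)=u^{(L+1)}$, where
\[
u^{(1)}=W^{(1)}\bigl(x(\theta^{(0)}_k)\bigr)_{k=1}^{d_0}+b^{(1)},\qquad
u^{(\ell+1)}=W^{(\ell+1)}\sigma(u^{(\ell)})+b^{(\ell+1)}\quad(1\le\ell\le L),
\]
and $\sigma$ acts on each coordinate.
\end{cor}

\begin{proof}
View $\R^p$ as the functions on $\{1,\dots,p\}$, and put
$\theta^{(L+1)}_j=j$, $c_{L+1}=0$ and $\beta_0=1$. Set
\[
W^{(\ell+1)}_{jk}=\beta_\ell(\theta^{(\ell)}_k)\,
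w^{(\ell+1)}_k(\theta^{(\ell+1)}_j),\qquad
b^{(\ell)}_j=c_\ell(\theta^{(\ell)}_j),\qquad
u^{(\ell)}_j=x^{(\ell)}(\theta^{(\ell)}_j)+b^{(\ell)}_j ,
\]
and evaluate \eqref{eq:recursion} at $\theta^{(\ell+1)}_j$.
\end{proof}

\section{Conclusions and future work}

The representer theorem for deep integral RKBS needs no duality or convex
geometry of measures. Once the integrals have been replaced by Riemann sums,
each hypothesis has a visible role. Condition \eqref{eq:local} means that a
layer has only $Nd_{\ell+1}$ numbers to reproduce, which bounds its width.
Condition \eqref{eq:lip} turns weak convergence of the states into convergence
of the activations, which yields a minimizer.

Our way of removing neurons preserves the values that the next layer reads on
every sample, although only the final predictions matter. It would be
interesting to know when modifying several layers at once leads to narrower
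minimizers.

\end{document}
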